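\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp almost sure Gaussian approximation of spectra of overlapping stochastic Wishart matrices with $4+\epsilon$ moments}
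\author{Claude}
\date{Autonomous unpublished manuscript}



\maketitle

\begin{abstract}
In \cite{KZ21}, finitely many polynomial statistics of overlapping Wishart matrices with evolving entries are shown to have a Gaussian limit law. Here the whole space--time field of linear statistics is coupled, at all sizes $L$ at once, to one Gaussian field. Suppose that the entries are independent processes whose suprema are dominated by a variable with $q$ moments, that the submatrices have sides of order $L$, and that the times and submatrices satisfy a polynomial entropy bound with exponent $A$. If $0<1-4/q\leq 1/(200A)$, the error is almost surely $o(L^{4/q-1})$, uniformly in the submatrix, the time and the (smooth, compactly supported) test function. A polynomial rate persists for test functions in $H^s$, $s>3/2$. For identically distributed entries the $q$--th moment is necessary, and the restriction on $q$ is necessary up to the constant $200$. The entries may jump, and each may have its own dynamics. The result also corrects the two--time covariance stated in \cite{KZ21}.
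\end{abstract}

\section{Introduction and Main Result}
\subsection{Motivation}
The eigenvalues of the submatrices of a large random matrix define a random surface with Gaussian global fluctuations. For Wigner matrices, it is proven in \cite{Bor14} that the limit is the Gaussian free field, and in \cite{Bor10} that evolving entries produce a three--dimensional extension of it; see also \cite{LRS20,Rap26}. For overlapping Wishart matrices at a fixed time, the Gaussian free field is obtained in \cite{DP18}, and the covariance is diagonalized by Chebyshev polynomials in \cite{Kar14}. Evolving entries with $4+\epsilon$ moments are considered in \cite{KZ21}. All of these results describe the limit law of finitely many statistics. The closest result on the level of processes is \cite{DD21}, where weak convergence is proven as the number of rows varies, for analytic test functions and static entries with twelve moments (a general population covariance is allowed there, which we do not consider). Time--dependent patterned matrices are studied in \cite{KMS26}.

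All the matrices in this model are cut from one infinite array, so one can ask for much more: a single Gaussian field which follows the spectra pathwise, for all sizes, submatrices and times. The trace suggests what accuracy to hope for. It is $L^{-1}$ times a sum of about $L^2$ independent variables, each with $q/2$ moments. For one sequence of partial sums, the theorems of \cite{KMT76,Maj76} would give the error $o(L^{4/q-1})$ and no better. We show that, for $q$ close to $4$, the entire field can be approximated at exactly this rate. We also remove the assumptions that the fourth moment is Gaussian and that all entries have the same time correlations. The covariance is then governed by the singular values of the matrix of these correlations.

\subsection{Main Result}
Let $T$ be a countable set of times (for right--continuous processes, take the rational times). Let $Z_e=(Z_e(t))_{t\in T}$, $e=(i,j)\in\mathbb N^2$, be independent real, complex or quaternionic processes, with real components $Z_e^1,\dots,Z_e^\beta$, $\beta=1,2,4$. Put $\hat Z_e=\sup_t|Z_e(t)|$ and $\osc_UZ_e=\sup_{t,t'\in U}|Z_e(t)-Z_e(t')|$. Let $\cR$ be a family of finite rectangles $R=I\times J\subset\mathbb N^2$, where $I$ and $J$ need not be intervals. Write $[L]=\{1,\dots,\lfloor L\rfloor\}$, and let $\cR_L$ consist of those $R\in\cR$ for which $L$ is the least power of two with $R\subset[L]^2$. Assume the following, for some $q>4$, $A\geq1$ and $C_0$.

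\begin{itemize}
\item[(H1)] $\E Z_e(t)=0$ and $\E Z_e^a(t)Z_e^b(t')=\beta^{-1}\delta_{ab}\,c_e(t,t')$, where $c_e(t,t)=1$.
\item[(H2)] There is a variable $\hat Z\geq 0$ with $\E\hat Z^q<\infty$ and $\PP(\hat Z_e>x)\leq\PP(\hat Z>x)$ for all $e$ and $x$.
\item[(H3)] For every $h\in(0,1]$, the set $T$ splits into at most $C_0h^{-A}$ sets $U$ with $\|\osc_UZ_e\|_{L^q}\leq h$ for all $e$.
\item[(H4)] If $I\times J\in\cR_L$ then $|I|,|J|\geq L/C_0$. For every $N$ and $h\in(0,1]$, the family $\cR$ splits into at most $C_0h^{-A}$ groups, such that the union and the intersection of each group differ in at most $h^2N^2$ points of $[N]^2$.
\end{itemize}
Section 3 gives examples. For $\alpha=(R,t)$ with $R=I\times J$, $|I|=m$ and $|J|=n$, let $B_\alpha=(Z_e(t))_{e\in R}$ and
$$
W_\alpha=\frac{B_\alpha^*B_\alpha}{\sqrt{mn}},\qquad X_\alpha(f)=\Tr f(W_\alpha)-\E\Tr f(W_\alpha).
$$
Define the Chebyshev coefficients
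$$
\hat f_k=\hat f_k(R)=\frac1\pi\int_0^\pi f(\sigma+2\cos\vartheta)\cos k\vartheta\,d\vartheta,\qquad\sigma=\frac{m+n}{\sqrt{mn}}.
$$
For $\alpha=(R,t)$ and $\alpha'=(R',t')$, let $\Theta$ be the matrix with entries
$$
\Theta_e=(|R||R'|)^{-1/4}\,c_e(t,t')\,\one\{e\in R\cap R'\}.
$$
The approximating field is $\cG_\alpha(f)=\sum_{k\geq1}\hat f_k(R)\,g_k(\alpha)$, where the $g_k$ are independent centered Gaussian fields with
\begin{equation}\label{modes}
\E g_1(\alpha)g_1(\alpha')=\sum_{e\in R\cap R'}\frac{\Cov(|Z_e(t)|^2,|Z_e(t')|^2)}{\sqrt{|R||R'|}},\qquad
\E g_k(\alpha)g_k(\alpha')=\frac{2k}\beta\Tr(\Theta^T\Theta)^k\quad(k\geq2).
\end{equation}
Fix $D>0$, let $\cB_s$ be the set of real functions supported in $[-D,D]$ with $\|f\|_{H^s}\leq1$, and put
$$
\cE_s(L)=\sup_{\alpha\in\cR_L\times T}\ \sup_{f\in\cB_s}\,|X_\alpha(f)-\cG_\alpha(f)|.
$$

\begin{theorem}\label{main}
There is an absolute constant $s_0$ with the following property. Assume (H1)--(H4) and
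$$
\delta:=1-\frac4q\leq\frac1{200A}.
$$
Then $\cG$ can be constructed on an extension of the probability space so that almost surely, as $L\to\infty$,
$$
\cE_{s_0}(L)=o(L^{-\delta}),
$$
and $\cE_s(L)=O(L^{-\gamma})$ whenever $3/2<s\leq2$ and $\gamma<\delta(s-3/2)/s_0$.
\end{theorem}

The hypotheses are preserved when $q$ is lowered, so every $q>4$ gives a polynomial rate. The next theorem shows in what sense the rate and the restriction on $\delta$ are sharp. No optimality is claimed for the Sobolev exponents.

\begin{theorem}\label{sharp}
Let $D\geq26$ and $s>3/2$.

(a) Let $T$ be one point, let the entries be identically distributed with (H1) and a finite fourth moment, and let $\cR=\{[m]\times[n]:1/2\leq m/n\leq2\}$. If $q>4$ and some coupling has $\cE_s(L)=O(L^{4/q-1})$ almost surely, then $\E|Z_e|^q<\infty$.

(b) For every $A\geq1$ there are bounded identically distributed entries and a family $\cR$ which satisfy (H1)--(H4) for all $q$, such that every coupling has $\liminf L^{3/A}\cE_s(L)>0$ almost surely.
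\end{theorem}

When all entries have the same correlations, we recover the setting of \cite{KZ21}.

\begin{corollary}\label{cor}
Assume (H1), and that $c_e=c_1$ and $\E|Z_e(t)|^2|Z_e(t')|^2=c_2(t,t')$ do not depend on $e$. Let $s>3/2$ and let $L\to\infty$ through the integers.

(a) Let $B_1,\dots,B_k$ be submatrices taken at fixed times $t_1,\dots,t_k$, with $\sup_{e,i}\E|Z_e(t_i)|^{4+\epsilon}<\infty$. Suppose that they have sizes $m_i\times n_i$ and share $m_{ij}$ rows and $n_{ij}$ columns, where
$$
\frac{m_i}L\to\mu_i>0,\qquad\frac{n_i}L\to\nu_i>0,\qquad\frac{m_{ij}n_{ij}L^2}{m_in_im_jn_j}\to\theta_{ij}.
$$
For compactly supported real $f_i\in H^s$, the centered statistics $\Tr f_i(B_i^*B_i/L)$ converge jointly to a Gaussian vector with covariance
\begin{multline}\label{contour}
\frac4{(i\pi)^2}\oint\oint f_i'(\mu_i+\nu_i+2\Re\zeta_i)\,f_j'(\mu_j+\nu_j+2\Re\zeta_j)\\
\times\left[\frac1\beta\log\left|\frac{1-c_1^2\theta_{ij}\zeta_i\zeta_j}{1-c_1^2\theta_{ij}\zeta_i\bar\zeta_j}\right|+\Big(c_2-1-\frac{2c_1^2}\beta\Big)\theta_{ij}\,\Im\zeta_i\,\Im\zeta_j\right]\frac{\Im\zeta_i}{\zeta_i}\frac{\Im\zeta_j}{\zeta_j}\,d\zeta_i\,d\zeta_j.
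\end{multline}
Here $c_1,c_2$ are evaluated at $(t_i,t_j)$, and the contours are upper semicircles of radii $\sqrt{\mu_i\nu_i}$ and $\sqrt{\mu_j\nu_j}$. The same holds for polynomials, if the centering is computed after a smooth cutoff outside a large fixed interval. No cutoff is needed if the entries have uniformly bounded moments of every order.

(b) Assume (H2) and (H3) for some $q>4$ and some $A$. For $0<\epsilon<1$, the field $X_{([\mu L]\times[\nu L],t)}(f)$ converges in law to a Gaussian field in the space of bounded functions of $(\mu,\nu,t,f)\in[\epsilon,1]^2\times T\times\cB_s$ with the uniform norm.
\end{corollary}

\textbf{Remark}. In the arXiv version of \cite{KZ21}, the factor $c_1$ stands in front of the logarithm, whereas in \eqref{contour} the factor $c_1^2$ is inside it. The two formulas agree at equal times. At different times, a cycle of length $2k$ shared by two walks has weight $c_1^{2k}$ rather than $c_1$, as in \cite{Bor10}; Section 3 gives an independent check. The equal sharing of the covariance among the components in (H1) is implicit in \cite{KZ21}. The cutoff in (a) is needed because $\E\Tr W^p$ can be infinite.

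\section{Proof}
We reveal the entries one at a time, and show that $X_\alpha(f)$ is a multiple of the centered trace plus a martingale with small increments, up to $o(L^{-\delta})$. The predictable covariation of this martingale telescopes to \eqref{modes}. The trace is split according to the sizes of the entries, and each piece is approximated at its own resolution. All pieces are then coupled to Gaussians together, one dyadic shell of the array at a time. Martingale expansions of resolvents are a standard tool for linear statistics \cite{BS04}, and the successive conditional coupling follows \cite{BP79}.

\subsection{Conventions and the Gaussian field}
Until Section \ref{seccor}, $L$ and $N$ are powers of two. Put
$$
K=K_L=L^{2/q},\qquad\kappa=\kappa_L=K^2/L=L^{-\delta}.
$$
Note that $q<5$ and $q-4\leq5\delta$. By (H2) and the Borel--Cantelli lemma,
\begin{equation}\label{trunc}
\max_{e\in[L]^2}\hat Z_e=o(K)\ \text{ a.s.},\qquad\sup_e\E\hat Z_e^2\one\{\hat Z_e>K\}=o(K^2/L^2).
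\end{equation}
An \emph{$h$--cell at scale $N$} is the product of a group from (H4) and a set from (H3). There are at most $Ch^{-2A}$ of them. Taking $h=1/(2L)$ in (H4) shows that $|\cR_L|\leq CL^A$. Two points of $\cR_L\times T$ are \emph{$h$--close} if they lie in one $h$--cell at scale $L$. In that case $|R\triangle R'|\leq h^2L^2$, the side lengths differ by $O(h^2L)$, and $c_e(t,t')\geq1-h^2/2$.

Write $\xi\prec b$ if $\|\xi\|_r\leq C_{r,\epsilon}L^\epsilon b$ for all $r<\infty$ and $\epsilon>0$, where $\|\cdot\|_r$ is the $L^r(\PP)$ norm. This relation is preserved by maxima of $L^{O(1)}$ variables, and implies that almost surely $|\xi|\leq L^\epsilon b$ for large $L$.

Order $\mathbb N^2$ so that the \emph{shells} $\cS_N=[N]^2\setminus[N/2]^2$ come one after another. Let $\cF_e$ (respectively $\cF_{e-}$) be generated by the entries up to (respectively before) $e$. A \emph{line} is a row or a column. Let $\E_e$ and $\E_x$ denote integration over the entry $e$ and over the line $x$. Every integrable function of finitely many entries satisfies $F-\E F=\sum_e\E[(1-\E_e)F\,|\,\cF_e]$. If $\E_e\Delta_e=0$ and $r\geq2$, the Burkholder--Rosenthal and dual Doob inequalities \cite{Bur73} give
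\begin{equation}\label{BR}
\Big\|\sum_e\E[\Delta_e|\cF_e]\Big\|_r\leq C_r\Big\|\sum_e\E_e|\Delta_e|^2\Big\|_{r/2}^{1/2}+C_r\Big(\sum_e\E|\Delta_e|^r\Big)^{1/r}.
\end{equation}
In particular, the sum is $\prec b$ if $\sum_e\E_e|\Delta_e|^2\prec b^2$ and $\Delta_e\prec b$.

Dudley's entropy bound and Gaussian concentration \cite{LT91} will be used in the following form.
\begin{itemize}
\item[(G)] Suppose that for every $h$, each $h$--cell has diameter at most $ah$ in the $L^2$ metric of a centered Gaussian field. Then the largest oscillation of the field over an $h$--cell exceeds $Cah(\sqrt{\log(2/h)}+y)$ with probability at most $e^{-y^2}$. If all variances are at most $a^2h^2$, the same holds for the supremum of its absolute value.
\end{itemize}

We realize the fields \eqref{modes} as follows. Put $g_1(\alpha)=|R|^{-1/2}\sum_{e\in R}\gamma_e(t)$, where the $\gamma_e$ are independent centered Gaussian processes with the covariance of $|Z_e|^2$. For $k\geq2$ and each closed walk $\mathbf w=(i_1,j_1,\dots,i_k,j_k)\in\mathbb N^{2k}$, take an independent centered Gaussian process $\gamma_{\mathbf w}$ with covariance $\prod_{r=1}^kc_{(i_r,j_r)}c_{(i_{r+1},j_r)}$, where $i_{k+1}=i_1$. This is a product of positive semidefinite kernels. Then
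$$
g_k(\alpha)=\sqrt{2k/\beta}\;|R|^{-k/2}\sum_{\mathbf w\in(I\times J)^k}\gamma_{\mathbf w}(t)
$$
has the covariance \eqref{modes}. Let $\cM_\alpha(f)=\sum_{k\geq2}\hat f_kg_k(\alpha)$, and let $\cM^N_\alpha(f)$ be the contribution of the walks whose largest index is in $(N/2,N]$. These contributions are independent for different $N$, and
\begin{equation}\label{shellcov}
\E\cM_\alpha^N(f)\cM_{\alpha'}^N(g)=\frac2\beta\sum_{k\geq2}k\hat f_k(R)\hat g_k(R')\big(t_k(\Theta^N)-t_k(\Theta^{N/2})\big),
\end{equation}
where $t_k(\Theta)=\Tr(\Theta^T\Theta)^k$ and $\Theta^N$ is the restriction of $\Theta$ to $[N]^2$.

For $h$--close points, $t_k(\Theta)\geq1-Ckh^2$. Hence $\|g_k(\alpha)-g_k(\alpha')\|_2\leq Ckh$, which holds for $k=1$ as well, by (H2) and (H3). By (G), $\sup_{\cR_L\times T}|g_k|$ has $L^r$ norm at most $C_r\sqrt{k\log2k}$. For a smooth compactly supported $\chi$, the maps
\begin{equation}\label{comp}
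f\mapsto f(\sigma+2\cos\vartheta)\qquad\text{and}\qquad f\mapsto(\chi f)(x^2)
\end{equation}
are bounded in the $H^1$ and $H^2$ norms by direct differentiation, and so in $H^s$ for $1\leq s\leq2$. The Cauchy--Schwarz inequality and (G) now give, for $s>3/2$ and $h\geq L^{-10}$,
\begin{equation}\label{Gbounds}
\sup_{\alpha\in\cR_L\times T}\sup_{f\in\cB_s}|\cG_\alpha(f)|\prec1,\qquad\sup_{\alpha,\alpha'\ h\text{--close}}\ \sup_{\|f\|_{C^4}\leq1}|\cG_\alpha(f)-\cG_{\alpha'}(f)|\prec h.
\end{equation}
The same bounds hold for $\cM$.

\subsection{Resolvent estimates}
To treat all $\beta$ together, identify a scalar with the real $\beta\times\beta$ matrix of left multiplication by it, so that conjugation becomes transposition. On the complex span of these matrices put $\tau=\beta^{-1}\Tr$ and $\langle a,b\rangle=\tau(a^Tb)$, and let $|a|$ be the Euclidean norm of the $\beta$ coordinates. The only symmetric elements of this span are the multiples of the identity. For block matrices put $\tr=\beta^{-1}\Tr$.

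Fix $\alpha=(R,t)\in\cR_L\times T$. Let $Y_e=Y_e(t)$ be $Z_e(t)\one\{\hat Z_e\leq K_L\}$ minus its mean, let $Y=(Y_e)_{e\in R}$ and $w=|R|^{-1/4}\asymp L^{-1/2}$, and put
$$
H=w\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad G=(H-z)^{-1}.
$$
The blocks are indexed by the lines of $R$, and $|H_{xy}|\leq C\kappa^{1/2}$. The blocks of $G$ lie in the span above and $G_{yx}=G_{xy}^T$, so $G_{xx}$ is a complex number. Let $G^{(x)}$ be the resolvent with the line $x$ removed, and $G^{[e]}$ the resolvent with $Y_e$ replaced by $0$. For $y,k\neq x$, the Schur complement formulas read
\begin{equation}\label{schur}
-\frac1{G_{xx}}=z+\sum_{k,l}H_{xk}G^{(x)}_{kl}H_{lx},\qquad G_{xy}=-G_{xx}\zeta_{xy},\qquad G^{(x)}_{ky}=G_{ky}+G_{kx}\zeta_{xy},
\end{equation}
where $\zeta_{xy}=\sum_kH_{xk}G^{(x)}_{ky}$. We also use the identity $\sum_y|G_{xy}|^2=\Im G_{xx}/\Im z$.

The spectral parameters range over a fixed bounded set, and $\eta$ is their least distance to $\mathbb R$. \emph{In Sections 2.2--2.4, the symbols $\lesssim$, $O(\cdot)$ and $\prec$ may hide a factor $\eta^{-c}$, where $c$ is an absolute constant.} By Cauchy's formula, such bounds for analytic functions can be differentiated in $z$.

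Put $f_z(\lambda)=z/(\lambda-z^2)$, so that $\Tr f_z(w^2Y^*Y)=\frac12\tr G+\mathrm{const}$. Call a real function $f$ \emph{admissible} if it is supported in $[-D-2,D+2]$ and $\|f\|_{C^{s_1}}\leq1$, where $s_1$ is a large absolute integer. The Helffer--Sj\"ostrand formula for the even function $f(x^2)$ gives
$$
f=\int\Psi(z)f_z\,d^2z\quad\text{on }[0,\infty),\qquad|\Psi(z)|\leq C|\Im z|^{s_1-1},
$$
with $\Psi$ supported in a fixed compact set. Thus each $L^r$ estimate below which is linear or bilinear in the test functions need only be proven for $f_z$. It then holds uniformly for admissible functions, with no factor $\eta^{-c}$.

Let $\mu=\sqrt{m/n}$ and $\nu=1/\mu$. Let $\fm_1,\fm_2$ solve the Marchenko--Pastur equations
$$
\fm_1=-\frac1{z+\nu\fm_2},\qquad\fm_2=-\frac1{z+\mu\fm_1}
$$
in the half--plane containing $z$. Write $\fm_x=\fm_1$ for rows and $\fm_x=\fm_2$ for columns. The product $u=\fm_1\fm_2$ is the root of $u+u^{-1}=z^2-\sigma$ in the unit disk. Since $z^2$ is at distance at least $\eta^2$ from $[0,\infty)$, we have $(1-|u|)^{-1}\lesssim1$, and so $|\partial_\sigma u|\lesssim1$. Taking the logarithmic derivative of $z^2-\sigma-2\cos\vartheta=u^{-1}(1-ue^{i\vartheta})(1-ue^{-i\vartheta})$ gives
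\begin{equation}\label{cheb}
(\widehat{f_z})_k=\frac1{2k}\,\partial_z(u^k),\qquad k\geq1.
\end{equation}

\begin{lemma}\label{res}
For $G$ and for each $G^{[e]}$, and for $x\neq y$, we have $\|G_{xx}-\fm_x\|_2+\|\zeta_{xy}\|_4\lesssim L^{-1/2}$. For $e=(i,j)\in R$ put $\omega_e=|G^{[e]}_{ii}-\fm_1|+|G^{[e]}_{jj}-\fm_2|+|G^{[e]}_{ij}|$. Then
$$
G^{[e]}_{ij}\prec\kappa,\qquad\omega_e\prec\kappa^{1/2},\qquad L^{-2}\sum_{e\in R}\omega_e^2\prec L^{-1/2}.
$$
\end{lemma}

\begin{proof}
Given $G^{(x)}$, the variable $\zeta_{xy}$ is a sum of independent centered terms, and $\sum_k|G^{(x)}_{ky}|^2\lesssim1$. Rosenthal's inequality gives $\|\zeta_{xy}\|_4\lesssim L^{-1/2}$ and $\zeta_{xy}\prec\kappa^{1/2}$, so $G_{xy}\prec\kappa^{1/2}$. This also applies after an entry or a line is removed. In $G^{[e]}_{ij}=-G^{[e]}_{ii}\sum_{k\neq j}H_{ik}G^{(i)}_{kj}$, every summand is therefore $\prec\kappa$, and Rosenthal's inequality gives $G^{[e]}_{ij}\prec L^{-1/2}+\kappa$.

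Let $Q=-1/G_{xx}$. If $e$ joins the lines $x$ and $k$, then
$$
(1-\E_e)Q=(|H_{xk}|^2-\E|H_{xk}|^2)G^{(x)}_{kk}+2\tau(H_{xk}y_k),\qquad y_k=\sum_{l\neq k}G^{(x)}_{kl}H_{lx}.
$$
Here $y_k\prec\kappa^{1/2}$ and $\sum_k|y_k|^2\lesssim\sum_l|H_{xl}|^2$; the last sum has bounded mean and is $\prec1$. Applying \eqref{BR} to the entries of the line $x$ gives $\|Q-\E_xQ\|_2\lesssim L^{-1/2}$ and $Q-\E_xQ\prec\kappa$. Let $\fg_1,\fg_2$ be the averages of $G_{xx}$ over rows and over columns, and put $\tilde\fg_1=-1/(z+\nu\fg_2)$ and $\tilde\fg_2=-1/(z+\mu\fg_1)$. We have $\E|Y_e|^2=1+O(1/L)$ and $\sum_k|G_{kk}-G^{(x)}_{kk}|\lesssim\sum_k|G_{kx}|^2/|G_{xx}|\lesssim1$. So for a row $\E_xQ=z+\nu\fg_2+O(1/L)$, and similarly for a column. Consequently $G_{ii}-\tilde\fg_1$, $G_{jj}-\tilde\fg_2$ and $\varepsilon=|\fg_1-\tilde\fg_1|+|\fg_2-\tilde\fg_2|$ are $O(L^{-1/2})$ in $L^2$ and are $\prec\kappa$.

Say $\Im z=\eta>0$. From $\tilde\fg_1-\fm_1=\nu\tilde\fg_1\fm_1(\fg_2-\fm_2)$ and its counterpart we get
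$$
(1-\tilde\fg_1\tilde\fg_2u)(\fg_a-\fm_a)=O(\varepsilon),\qquad a=1,2.
$$
If $\sigma\varepsilon\leq\eta$, then $\Im\tilde\fg_1=|\tilde\fg_1|^2(\eta+\nu\Im\fg_2)\geq\nu|\tilde\fg_1|^2\Im\tilde\fg_2$, and likewise $\Im\tilde\fg_2\geq\mu|\tilde\fg_2|^2\Im\tilde\fg_1$. So $|\tilde\fg_1\tilde\fg_2|\leq1$ and $|\fg_a-\fm_a|\lesssim\varepsilon$. If $\sigma\varepsilon>\eta$, the last bound is trivial. Thus $G_{xx}-\fm_x$ is $O(L^{-1/2})$ in $L^2$ and is $\prec\kappa$.

Since $\|G-G^{[e]}\|\lesssim|H_{ij}|$, the $L^2$ bound passes to $G^{[e]}$, and
$$
\omega_e\lesssim|G_{ii}-\fm_1|+|G_{jj}-\fm_2|+|G_{ij}|+|H_{ij}|\prec\kappa^{1/2}.
$$
The squares of the last two terms have average $\prec1/L$. Changing one row changes $G$ by a matrix of bounded rank, and hence changes $L^{-1}\sum_x|G_{xx}-\fm_x|^2$ by $O(1/L)$. This average has mean $O(1/L)$, so it is $\prec L^{-1/2}$ by the bounded differences inequality.
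\end{proof}

\subsection{Reduction to a martingale}
Regard $F(Y)=\Tr f(w^2Y^*Y)$ as a function of the entries. Let $\Lambda_e$ be its gradient in the entry $e$, evaluated with that entry set to zero ($\Lambda_e=0$ if $e\notin R$). Define
$$
M_\alpha(f)=\sum_e\big\langle\E[\Lambda_e|\cF_{e-}],Y_e\big\rangle,
$$
and let $M^N_\alpha(f)$ be the part of the sum with $e\in\cS_N$.

\begin{lemma}\label{lin}
For admissible $f$ we have $\Lambda_e\prec\kappa L^{-1/2}$, $\|\Lambda_e\|_4\leq C/L$, and
\begin{equation}\label{decomp}
F(Y)-\E F(Y)-M_\alpha(f)-\hat f_1w^2\sum_{e\in R}(|Y_e|^2-\E|Y_e|^2)\prec\kappa^{3/2}.
\end{equation}
If $\alpha$ and $\alpha'$ are $h$--close, then $M_\alpha(f)-M_{\alpha'}(f)\prec h+\kappa^{3/2}$.
\end{lemma}

\begin{proof}
Take $f=f_z$. As a function of the entry $y$ at $e=(i,j)$, the resolvent expansion gives
$$
F=F|_{y=0}-w\,\partial_z\langle G^{[e]}_{ij},y\rangle+\frac{w^2}2\partial_z\Big(G^{[e]}_{ii}G^{[e]}_{jj}|y|^2+\tau\big((G^{[e]}_{ji}y)^2\big)\Big)+O(L^{-3/2}|y|^3).
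$$
So $\Lambda_e=-w\,\partial_zG^{[e]}_{ij}$, and the bounds on $\Lambda_e$ follow from Lemma \ref{res}. Insert the expansion into $F-\E F=\sum_e\E[(1-\E_e)F|\cF_e]$. The linear terms give $M_\alpha$. The large bracket is $u|y|^2+O(\omega_e|y|^2)$, and by \eqref{cheb} its main part gives the last sum in \eqref{decomp}. Apply \eqref{BR} to the two errors. For the quadratic error, $\Delta_e\prec\kappa^{3/2}$ and $\sum\E_e|\Delta_e|^2\lesssim L^{-2}\sum\omega_e^2\prec L^{-1/2}$, because $\omega_e$ does not depend on $Y_e$. For the cubic error, $|\Delta_e|\lesssim\kappa^{3/2}$ and $\sum\E_e|\Delta_e|^2\lesssim L^{-1}K^{6-q}=\kappa^3$. This proves \eqref{decomp}.

For the last claim, pad both matrices with zeros to the index set $[L]^2$, and let primes refer to $\alpha'$. Put $\lambda_e=wG^{[e]}_{ij}$. The resolvent expansion gives
$$
\lambda_e=w(G_{ij}+uH_{ij})+r_e,\qquad|r_e|\lesssim L^{-1}\omega_e|Y_e|+L^{-3/2}|Y_e|^2,
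$$
and $\lambda_e=G_{ij}=H_{ij}=r_e=0$ for $e\notin R$. Since $L^{-2}\sum|Y_e|^4\prec1$ and $\omega_e\lesssim1$, the Cauchy--Schwarz inequality and Lemma \ref{res} give $\sum|r_e|^2\prec L^{-1/4}$. In particular $\sum|\lambda_e|^2\prec1$. Next, $L^{-1}\|H-H'\|_{\HS}^2$ is a sum of independent terms in $[0,C/L]$ with total mean $O(h^2)$, so it is $\prec h^2+1/L$. Also $\|G-G'\|_{\HS}\lesssim\|H-H'\|_{\HS}$ and $|u-u'|+|w'/w-1|\lesssim h^2$. Hence $\sum|\lambda_e-\lambda'_e|^2\prec h^2+L^{-1/4}$. For $\Delta_e=\langle\lambda_e,Y_e\rangle-\langle\lambda'_e,Y'_e\rangle$ we obtain
$$
\sum_e\E_e|\Delta_e|^2\lesssim\sum_e\big(|\lambda_e-\lambda_e'|^2+h^2|\lambda_e|^2\big)\prec h^2+L^{-1/4},\qquad\Delta_e\prec\kappa^{3/2}.
$$
Apply \eqref{BR} and differentiate in $z$.
\end{proof}

\subsection{The covariance}
Write $[\cdot,\cdot]$ for the predictable covariation of two martingales indexed by $e\in\cS_N$.

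\begin{lemma}\label{cov}
Let $\alpha\in\cR_L\times T$ and $\alpha'\in\cR_{L'}\times T$ with $L,L'\geq N$, and let $f,g$ be admissible. Let $S=\sum_{e\in\cS_N}\xi_e$, where $\xi_e$ is a centered function of $Z_e$ and $\|\xi_e\|_2\leq C$. Then
$$
\E\big|[M^N_\alpha(f),M^N_{\alpha'}(g)]-\E\cM^N_\alpha(f)\cM^N_{\alpha'}(g)\big|+\E\big|[M^N_\alpha(f),S/N]\big|\leq CN^{-1/6}.
$$
\end{lemma}

\begin{proof}
Take $f=f_z$ and $g=f_{z'}$. Let primes refer to $(\alpha',z')$, and put $v=uu'$ and $a_e=\E[G^{[e]}_{ij}|\cF_{e-}]$, with $a_e=0$ for $e\notin R$. Note that $\|a_e\|_2\lesssim N^{-1/2}$. By \eqref{trunc}, truncation changes the covariances in (H1) by $O(1/N)$. So the first covariation equals $\beta^{-1}\partial_z\partial_{z'}\sum_{e\in\cS_N}\Theta_e\langle a_e,a'_e\rangle$ up to $O(1/N)$ in $L^1$. By \eqref{shellcov} and \eqref{cheb}, it suffices to show that $\E|U|\lesssim N^{-1/6}$ when $U$ is one of
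$$
U_1=\sum_{e\in\cS_N}\Theta_e\langle a_e,a'_e\rangle-\sum_{k\geq2}\frac{v^k}{2k}\big(t_k(\Theta^N)-t_k(\Theta^{N/2})\big),\qquad U_2=N^{-3/2}\sum_{e\in\cS_N}\langle a_e,\E Y_e\xi_e\rangle.
$$
We first prove the following claim. \emph{If $|\Xi|\leq1$ and $\|\Xi-\E_x\Xi\|_2\leq\theta$ for every line $x$, where $\theta\geq N^{-1/2}$, then $|\E\,\Xi U|\lesssim\theta$.}

Fix $e=(i,j)\in\cS_N\cap R$. The variable $\Xi_e=\E[\Xi|\cF_{e-}]$ satisfies the same assumptions as $\Xi$. In this part of the proof write $G$ for $G^{[e]}$. Since $\E_i\zeta_{ij}=0$, Lemma \ref{res} gives
$$
\E\,\Xi a_e=-\E\,\Xi_eG_{ii}\zeta_{ij}=-\fm_1\E(\Xi_e-\E_i\Xi_e)\zeta_{ij}+O(1/N)=O(\theta N^{-1/2}).
$$
This proves the claim for $U_2$.

Now suppose also $e\in R'$. Let $G'$ be the resolvent for $(\alpha',z')$ with the entry $e$ set to zero and all later entries replaced by independent copies; $\E_x$ now integrates over the copies too. For the lines $x,y$ of index at most $N$ which are common to $R$ and $R'$, put $P_{xy}=\E\,\Xi_e\langle G_{xy},G'_{xy}\rangle$. Then $P_{ij}=\E\,\Xi\langle a_e,a'_e\rangle$. Let $\Theta^{<e}$ be the restriction of $\Theta$ to the entries before $e$, and define matrices on these lines by
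$$
\mathsf S=\begin{pmatrix}0&\Theta^{<e}\\(\Theta^{<e})^T&0\end{pmatrix},\qquad\mathsf D=\mathrm{diag}(\fm_x\fm'_x).
$$
For $x\neq y$, \eqref{schur}, Lemma \ref{res} and H\"older's inequality with exponents $(2,4,4)$ give
$$
P_{xy}=\fm_x\fm'_x\,\E\big[\E_x\Xi_e\cdot\E_x\langle\zeta_{xy},\zeta'_{xy}\rangle\big]+O(\theta/N).
$$
By (H1), $\E H_{xk}^TH'_{xk}=\mathsf S_{xk}+O(N^{-2})$ for common entries before $e$. All other pairs of entries are uncorrelated. Therefore
$$
\E_x\langle\zeta_{xy},\zeta'_{xy}\rangle=\sum_k\mathsf S_{xk}\langle G^{(x)}_{ky},G'^{(x)}_{ky}\rangle+O(N^{-2}).
$$
The sum is $O(1/N)$. By \eqref{schur} and the Cauchy--Schwarz inequality, removing the superscripts $(x)$ changes it by $O((|\zeta_{xy}|+|\zeta'_{xy}|)/N)$. On the diagonal, $P_{xx}=\fm_x\fm'_x\E\Xi+O(N^{-1/2})$ and $(\mathsf SP)_{xx}=O(1/N)$. Altogether,
\begin{equation}\label{selfcons}
P=(\E\Xi)\mathsf D+\mathsf{DS}P+\mathsf E,\qquad|\mathsf E_{xy}|\lesssim\theta(\delta_{xy}+1/N).
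\end{equation}
We have $\|\mathsf S\|\leq\|\Theta\|_{\HS}\leq1$, the entries of $\mathsf S$ are $O(1/N)$, and its rows have norm $O(N^{-1/2})$. So the entries of $\mathsf S^k$ are $O(1/N)$, uniformly in $k\geq1$. Since $\mathsf{DSD}=v\mathsf S$, the matrix
$$
(1-\mathsf{DS})^{-1}=(1+\mathsf{DS})\sum_{k\geq0}v^k\mathsf S^{2k}
$$
has entries $\delta_{xy}+O(1/N)$. Solving \eqref{selfcons} and using $\mathsf S_{ij}=0$, we find
$$
\E\,\Xi\langle a_e,a'_e\rangle=\E\Xi\cdot\sum_{k\geq2}v^k(\mathsf S^{2k-1})_{ij}+O(\theta/N).
$$
Now $t_k(\Theta^{<e})=\frac12\Tr\mathsf S^{2k}$ has derivative $2k(\mathsf S^{2k-1})_{ij}$ in the entry $e$. Its second derivative is a sum of $O(k^2)$ products of an entry of $\mathsf S^a$ and an entry of $\mathsf S^b$ with $a+b=2k-2$. For $k\geq2$ this is $O(k^2/N)$, and it remains so as the entry $e$ moves from $0$ to $\Theta_e$. Hence
$$
2k\,\Theta_e(\mathsf S^{2k-1})_{ij}=t_k(\Theta^{\leq e})-t_k(\Theta^{<e})+O(k^2N^{-3}).
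$$
The sum over $e\in\cS_N$ telescopes, which proves the claim for $U_1$.

It remains to choose $\Xi$. Resample a line $x$. If $x$ does not contain $e$, then $a_e$ changes by $O(1/N)$ in $L^2$, because $G_{ij}-G^{(x)}_{ij}=G_{xx}\zeta_{xi}^T\zeta_{xj}$. At most $N$ entries of $\cS_N$ lie on $x$, and for these we use $\|a_e\|_2\lesssim N^{-1/2}$. It follows that $U_1$ and $U_2$ change by $O(N^{-1/2})$ in $L^1$. Take $\Xi=\bar U/\max(|U|,N^{-1/6})$. This is a bounded $N^{1/6}$--Lipschitz function of $U$, so $\|\Xi-\E_x\Xi\|_2^2\lesssim N^{-1/3}$. The claim gives $\E|U|\leq N^{-1/6}+\E\,\Xi U\lesssim N^{-1/6}$.
\end{proof}

\subsection{The coupling}
The next lemma is a total variation form of Yurinskii's coupling for martingales; compare \cite{BO18,CMU22}.

\begin{lemma}\label{TV}
Let $\Delta_1,\dots,\Delta_n$ be martingale differences in $\mathbb R^d$ for a filtration $(\mathcal H_k)_{k\geq0}$. Put $V_k=\E[\Delta_k\Delta_k^T|\mathcal H_{k-1}]$ and $V=\sum V_k$. Let $\Sigma$ be deterministic and positive semidefinite, and let $\mathbf n$ be an independent standard Gaussian vector. Then, with an absolute constant $C$,
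$$
\E\Big\|\mathrm{Law}\Big(\sum_k\Delta_k+\mathbf n\,\Big|\,\mathcal H_0\Big)-\mathrm N(0,\Sigma+1)\Big\|_{\mathrm{TV}}\leq C\sum_k\E|\Delta_k|^3+C\,\E\|V-\Sigma\|_{\HS}.
$$
\end{lemma}

\begin{proof}
Multiply $\Delta_k$ by the predictable indicator of $V_1+\dots+V_k\leq\Sigma+\frac12$. This changes nothing on the event $\|V-\Sigma\|_{\HS}\leq\frac12$, whose complement has probability at most $2\E\|V-\Sigma\|_{\HS}$. After the change, $\Sigma_k=\Sigma+1-V_1-\dots-V_k$ is predictable and at least $\frac12$. Let $\phi$ be an $\mathcal H_0$--measurable function on $\mathbb R^d$ with $|\phi|\leq1$, and put $\phi_k=\phi*\mathrm N(0,\Sigma_k)$. The third derivative of $\phi_k$ in any unit direction is bounded by an absolute constant, and $\phi_{k-1}=\phi_k*\mathrm N(0,V_k)$. Writing $S_k=\Delta_1+\dots+\Delta_k$, Taylor's formula at $S_{k-1}$ gives
$$
|\E\phi_k(S_k)-\E\phi_{k-1}(S_{k-1})|\leq C\E|\Delta_k|^3+C\E(\Tr V_k)^{3/2}\leq 2C\E|\Delta_k|^3.
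$$
Sum over $k$. On the event above, $\|\mathrm N(0,\Sigma_n)-\mathrm N(0,1)\|_{\mathrm{TV}}\leq C\|V-\Sigma\|_{\HS}$ by Pinsker's inequality, and the lemma follows.
\end{proof}

Let $\chi$ be smooth, equal to $1$ on $[-D-1,D+1]$ and supported in $(-D-2,D+2)$. Let $\varphi_l$, $l\geq1$, be $cl^{-s_1}\chi$ times the $l$--th function of the real trigonometric basis of $[-D-2,D+2]$, with $c$ so small that all $\varphi_l$ are admissible. Choose $\cN_L\subset\cR_L\times T$ with $|\cN_L|\leq C\kappa^{-3A}$, so that every point of $\cR_L\times T$ is $\kappa^{3/2}$--close to a point of $\cN_L$.

\begin{proposition}\label{couple}
The fields $g_k$ can be constructed so that almost surely
$$
\sup_{\alpha\in\cR_L\times T}\Big||R|^{-1/2}\sum_{e\in R}(|Z_e(t)|^2-1)-g_1(\alpha)\Big|=o(\kappa),\qquad\max_{\alpha\in\cN_L,\ l\leq1/\kappa}|M_\alpha(\varphi_l)-\cM_\alpha(\varphi_l)|=o(\kappa).
$$
\end{proposition}

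\begin{proof}
\emph{Step 1: levels.} Let $\psi(x)=\min(x^4,x^5)$ and $p_N=N^2\,\E\psi(\hat Z/K_N)$. Since $N^2=K_N^q$ and $4<q<5$, summing two geometric series gives $\sum_Np_N\leq C\E\hat Z^q<\infty$. Also $p_N\geq c/K_N$. Call a family of events \emph{negligible} if its probabilities are summable over $N$.

Fix a large $N$, write $K=K_N$, and put $b_0=p_N^{-1/10}$. The \emph{levels} are the numbers $b=b_0,2b_0,4b_0,\dots$ not exceeding $K$. Events of probability $Cb^Ce^{-cb^\delta}$ are negligible even after a union over the levels, because their total probability is $O(b_0^{-10})=O(p_N)$. An entry $e\in\cS_N$ has level $b$ if $b$ is the largest level with $\hat Z_e\leq K/b$, and has level $*$ if $\hat Z_e>K/b_0$. For each level, including $*$, put
$$
\xi^b_e(t)=|Z_e(t)|^2\one\{e\text{ has level }b\},\qquad S^b(\alpha)=\sum_{e\in\cS_N\cap R}\big(\xi^b_e(t)-\E\xi^b_e(t)\big),\qquad\alpha\in\cR\times T.
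$$
Realize $\gamma_e$ as $\sum_b\gamma_e^b$, where $(\gamma^b_e(t))_{b,t}$ is centered Gaussian with the covariance of $(\xi^b_e(t))_{b,t}$. Put $\Gamma^b(\alpha)=\sum_{e\in\cS_N\cap R}\gamma^b_e(t)$.

Let $O_e$ be the oscillation of $\one\{e\in R\}\xi^b_e(t)$ over an $h$--cell at scale $N$. It vanishes unless $e$ has level $b$. It is always at most $\hat Z_e^2$, and it is at most $2\hat Z_e\osc_UZ_e$ except for $h^2N^2$ fixed entries. At level $b$ we have $\hat Z_e>K/(2b)$, unless $b$ is the last level, for which $K/b\asymp1$. So H\"older's inequality, (H2) and (H3) give
\begin{equation}\label{bracket}
\sum_{e\in\cS_N}\E O_e\leq ChK^2b^{q-2},\qquad\sum_{e\in\cS_N}\E O_e^2\leq Ch^2K^4b^{q-4}.
\end{equation}
For the level $*$ the same holds with $b_0$ in place of $b$.

\emph{Step 2: discretizing each level.} For $j=0,2,4$ we have
$$
\sum_{e\in\cS_N}\E(\hat Z_e/K)^j\one\{\hat Z_e>K/b_0\}\leq b_0^5p_N=p_N^{1/2}=b_0^{-5}.
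$$
Thus the event that two entries have level $*$ has probability at most $p_N$. Outside it, $\sup|S^*|\leq\max\hat Z_e^2+K^2p_N^{1/2}$, which is $o(K^2)$ by \eqref{trunc}. The variances of $\Gamma^*$ are at most $K^4b_0^{-5}$. By \eqref{bracket} and (G) with $h=b_0^{-5\delta}$, we get $\sup|\Gamma^*|\leq CK^2b_0^{-\delta}$ outside a negligible event.

For a level $b\neq*$, let $\cN^b$ contain one point from each $b^{-5\delta}$--cell, so that $|\cN^b|\leq Cb^{10A\delta}$. We claim that, outside negligible events,
\begin{equation}\label{osc}
S^b\text{ and }\Gamma^b\text{ oscillate by at most }CK^2b^{-\delta}\text{ on every }b^{-5\delta}\text{--cell}.
\end{equation}
By \eqref{bracket}, increments within such a cell have variance at most $CK^4b^{-4\delta}$. For $\Gamma^b$ the claim follows from (G). For $S^b$, intersect the cells with the $b^{-4}$--cells, obtaining $O(b^C)$ pieces, and choose a point in each piece. All summands are bounded by $CK^2b^{-2}$. By Bernstein's inequality, the increment of $S^b$ from a chosen point to the corresponding point of $\cN^b$ exceeds $K^2b^{-\delta}$ with probability at most $2e^{-cb^{2\delta}}$. On a piece, $S^b$ oscillates by at most $\sum(O_e+\E O_e)$, and $\sum\E O_e\leq CK^2/b$ by \eqref{bracket}. By Bernstein's inequality again, this oscillation exceeds $C'K^2/b$ with probability at most $e^{-cb}$. This proves \eqref{osc}.

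\emph{Step 3: one shell.} Let $\mathbf U_N$ be the vector with coordinates
$$
\frac{S^b(\alpha)}{K^2b^{-2\delta}}\quad(b\neq*,\ \alpha\in\cN^b),\qquad\frac{M^N_\alpha(\varphi_l)}{\kappa_L^{3/2}}\quad(N\leq L\leq N^2,\ \alpha\in\cN_L,\ l\leq1/\kappa_L).
$$
Define $\mathbf G_N$ in the same way from $\Gamma^b$ and $\cM^N$, and let $\Sigma^{(N)}$ be its covariance. The dimension is $d\leq CN^{(6A+2)\delta}\log N$. Each coordinate of $\mathbf U_N$ is $S^b(\alpha)/N$ or $M_\alpha^N(\varphi_l)$ multiplied by at most $N^{3\delta}$.

The vector $\mathbf U_N$ is a sum of martingale differences $\Delta_e$, $e\in\cS_N$. Between two coordinates of the first kind, its predictable covariation $V$ agrees exactly with $\Sigma^{(N)}$. Lemma \ref{cov} handles the other pairs. Since $(12A+10)\delta\leq0.11$,
$$
\E\|V-\Sigma^{(N)}\|_{\HS}\leq Cd^2N^{6\delta-1/6}\leq CN^{-1/20}.
$$
For the coordinates of the second kind, $\|\Lambda_e\|_4\leq C/N$ shows that $\sum_e\E|\Delta_e|^3$ is at most $Cd^{3/2}N^{9\delta-1}\leq CN^{-1/2}$. For the coordinates of level $b$, it is at most
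$$
C|\cN^b|^{3/2}b^{6\delta}\sum_e\E(\hat Z_e/K)^6\one\{\hat Z_e\leq K/b\}\leq Cb^{21A\delta-1}p_N\leq Cb^{-1/2}p_N.
$$
By Minkowski's inequality, the whole vector has $\sum_e\E|\Delta_e|^3\leq C(p_N+N^{-1/2})$. Let $\mathbf n_N$ be independent standard Gaussian vectors. By Lemma \ref{TV}, the conditional law of $\mathbf U_N+\mathbf n_N$, given the entries in $[N/2]^2$, is at expected total variation distance at most $C(p_N+N^{-1/20})$ from $\mathrm N(0,\Sigma^{(N)}+1)$.

\emph{Step 4: all shells.} The vector $\mathbf U_N$ depends only on the entries in $[N]^2$. Go through the large values of $N$ in order, and apply a conditional maximal coupling with fresh randomness each time. This yields independent vectors $\mathbf U'_N\sim\mathrm N(0,\Sigma^{(N)}+1)$ for which the events $\mathbf U'_N\neq\mathbf U_N+\mathbf n_N$ are negligible. The sequence $(\mathbf G_N+\mathbf n'_N)_N$, with further independent standard Gaussian vectors $\mathbf n'_N$, has the same law as $(\mathbf U'_N)_N$. By the transfer theorem \cite[Theorem 6.10]{Kal02}, the whole countable Gaussian system can be realized on an extension of the probability space so that these two sequences are equal. Then almost surely $\mathbf U_N-\mathbf G_N=\mathbf n'_N-\mathbf n_N$ for large $N$. Outside negligible events, the coordinates of $\mathbf n'_N-\mathbf n_N$ are at most $b^\delta$ at level $b$, and at most $\log N$ for the second kind.

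Together with Step 2, this shows that almost surely
$$
\sup_{\alpha\in\cR\times T}\Big|\sum_{e\in\cS_N\cap R}\big(|Z_e(t)|^2-1-\gamma_e(t)\big)\Big|\leq o(K_N^2)+CK_N^2\sum_bb^{-\delta}=o(K_N^2),
$$
since $b_0\to\infty$. The left side is almost surely finite for every $N$. Summing over $N\leq L$ gives $o(K_L^2)$, which is the first assertion.

For the second, the shells with $\sqrt L\leq N\leq L$ contribute $O(\kappa^{3/2}\log^2L)$ to the difference. The other shells contain at most $L$ entries. Their contributions to $M_\alpha(\varphi_l)$ and $\cM_\alpha(\varphi_l)$ have variance $O(1/L)$, by Lemma \ref{lin} and \eqref{shellcov}. The probability that one of these contributions exceeds $\kappa^{3/2}$ is $O(\kappa^{-3A-4}/L)$, which is summable over $L$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
To pass to all test functions we use a Hilbert space version of the variance bound of \cite{Shc11}.

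\begin{lemma}\label{apriori}
For every $D$, $3/2<s\leq2$ and $r<\infty$, we have $\|\sup_{f\in\cB_s}|X_\alpha(f)|\|_r\leq C$ uniformly in $\alpha$.
\end{lemma}

\begin{proof}
Here $H$ is built from the untruncated entries, and no powers of $\eta$ are hidden. By \eqref{comp}, it suffices to bound the functional $\phi\mapsto\tr\phi(H)-\E\tr\phi(H)$ on the Hilbert space of $H^s$ functions supported in a fixed interval. Reveal the rows one by one. The martingale differences are conditional expectations of the functionals $\Delta_i(\phi)=(1-\E_i)(\tr\phi(H)-\tr\phi(H^{(i)}))$. By interlacing, $|\Delta_i(\phi)|\leq C\|\phi'\|_{L^1}$, so $\|\Delta_i\|\leq C$.

Let $z=x+i\eta$, $Q(z)=-1/G_{ii}$ and $Q_0=\E_iQ=z+w^2\sum_{j\in J}G^{(i)}_{jj}$. Then $\tr G-\tr G^{(i)}=-Q'/Q$ and $|Q'|\leq\Im Q/\eta$. Since the fourth moments are bounded,
$$
\E_i|Q-Q_0|^2\leq\frac C{L^2}\sum_{j,k\in J}|G^{(i)}_{jk}|^2\leq\frac{C\,\Im Q_0}{L\eta},\qquad\text{and likewise}\quad\E_i|Q'-Q_0'|^2\leq\frac{C\,\Im Q_0}{L\eta^3}.
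$$
The identity $Q'/Q-Q_0'/Q_0=\big(Q'-Q_0'-(Q-Q_0)Q'/Q\big)/Q_0$ then gives
$$
\E_i\big|\Delta_i\big((\cdot-z)^{-1}\big)\big|^2\leq CL^{-1}\eta^{-3}\,\Im(-1/Q_0).
$$
As $-1/Q_0$ is the Stieltjes transform of a probability measure, $\int\Im(-1/Q_0)\,dx=\pi$. By Plancherel's theorem and $\int_0^1\eta^{2s-1}e^{-2\eta|\xi|}d\eta\asymp(1+|\xi|)^{-2s}$,
$$
\E_i\|\Delta_i\|^2\leq C\int_0^1\eta^{2s-1}\int_{\mathbb R}\E_i\big|\Delta_i\big(\Im(\cdot-z)^{-1}\big)\big|^2dx\,d\eta\leq\frac CL\int_0^1\eta^{2s-4}d\eta\leq\frac{C'}L.
$$
So the differences and the sum of their conditional variances are bounded by constants. The Burkholder--Rosenthal inequality in Hilbert space \cite{Pin94} completes the proof.
\end{proof}

Use the coupling of Proposition \ref{couple}. All statements below hold almost surely for large $L$.

\emph{Removing the truncation.} For $f=f_z$, and hence for admissible $f$, differentiating the resolvent shows that the gradient and Hessian of $F$ in the entries satisfy
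\begin{equation}\label{hess}
\|\nabla F\|_{\ell^2}\lesssim1,\qquad\|\nabla^2F\|_{\ell^2\to\ell^2}\lesssim1/L
\end{equation}
at every matrix. By \eqref{trunc}, $Y_e(t)-Z_e(t)=o(K/L^2)$ uniformly over $e\in[L]^2$ and $t$. So $F(Z)-F(Y)=o(K/L)=o(\kappa)$. To compare the means, replace the entries one at a time and expand around the value $0$ of that entry. The linear terms have mean zero. By \eqref{hess} and \eqref{trunc}, each replacement costs at most
$$
CL^{-1}\E(|Z_e|+|Y_e|)|Z_e-Y_e|=o(\kappa/L^2).
$$
Hence $X_\alpha(f)=F(Y)-\E F(Y)+o(\kappa)$, uniformly in $\alpha\in\cR_L\times T$ and admissible $f$. Also by \eqref{trunc}, replacing $|Y_e|^2-\E|Y_e|^2$ by $|Z_e|^2-1$ in \eqref{decomp} costs $o(\kappa)$.

\emph{A grid of times.} Let $T_L$ contain one point from each set $U$ given by (H3) for $h=L^{-10}$. The set $\cR_L\times T_L$ has polynomial size. Apply \eqref{decomp} on it, move to $\cN_L$ by Lemma \ref{lin}, apply Proposition \ref{couple}, and move back by \eqref{Gbounds}. This gives
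\begin{equation}\label{grid}
\max_{l\leq1/\kappa}|X_\alpha(\varphi_l)-\cG_\alpha(\varphi_l)|=o(\kappa)
\end{equation}
uniformly over $\alpha\in\cR_L\times T_L$.

\emph{All times.} We have $\PP(\osc_UZ_e>L^{-5})\leq L^{-20}$. The probability that, for some $U$, this happens for at least $\lceil A\rceil$ entries of $[L]^2$ is at most $CL^{10A-18A}$. Therefore \eqref{trunc} gives
\begin{equation}\label{jumps}
\max_U\sum_{e\in[L]^2}\osc_UZ_e=o(K).
\end{equation}
At the grid points, for $f=\varphi_l$ with $l\leq1/\kappa$, Lemma \ref{lin} and \eqref{hess} bound the gradient of $F$ in each entry by $|\Lambda_e|+CK/L\leq C'K/L$. By Taylor's formula, \eqref{hess} and \eqref{jumps}, $F(Y(t))$ oscillates by $o(K^2/L)=o(\kappa)$ on each $U$. Its mean oscillates by $O(L^{-9})$. With \eqref{Gbounds}, this extends \eqref{grid} to all of $\cR_L\times T$.

Next let $3/2<s'\leq2$ and $f\in\cB_{s'}$, for any value of $D$. Then $f(x^2)$ has a bounded Lipschitz constant, so $\Tr f(W_\alpha)$ is Lipschitz in $H$ for the trace norm. It therefore oscillates on $U$ by at most $CL^{-1/2}\sum_e\osc_UZ_e$. This is bounded by \eqref{jumps}, and so is its mean. Lemma \ref{apriori} on the grid and \eqref{Gbounds} now give, for every $\epsilon>0$,
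\begin{equation}\label{crude}
\sup_{\alpha\in\cR_L\times T}\sup_{f\in\cB_{s'}}\big(|X_\alpha(f)|+|\cG_\alpha(f)|\big)=O(L^\epsilon).
\end{equation}

\emph{All test functions.} Put $s_0=s_1+3$. A function $f\in H^{s_0}$ supported in $[-D-1,D+1]$ has an expansion $f=\chi f=\sum_la_l\varphi_l$ with $|a_l|\leq Cl^{-3}\|f\|_{H^{s_0}}$. Use \eqref{grid} for $l\leq1/\kappa$ and \eqref{crude} for $l>1/\kappa$. Uniformly in $\alpha$ and $f$,
$$
|X_\alpha(f)-\cG_\alpha(f)|\leq\big(o(\kappa)+O(\kappa^2L^\epsilon)\big)\|f\|_{H^{s_0}}.
$$
This proves $\cE_{s_0}(L)=o(\kappa)$. Finally, let $3/2<s'<s\leq2$ and $f\in\cB_s$. Let $\tilde f$ be a mollification of $f$ at scale $\ell=\kappa^{1/s_0}$, so that $\|\tilde f\|_{H^{s_0}}\leq C\ell^{s-s_0}$ and $\|f-\tilde f\|_{H^{s'}}\leq C\ell^{s-s'}$. The last display and \eqref{crude} give $\cE_s(L)=O(\ell^s+\ell^{s-s'}L^\epsilon)$. Letting $s'\downarrow3/2$ and $\epsilon\downarrow0$ along sequences completes the proof. \qed

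\subsection{Proof of Corollary \ref{cor}}\label{seccor}
If $c_e=c_1$, then $\Theta$ has rank at most one, and \eqref{modes} gives
\begin{equation}\label{homog}
\E\cG_\alpha(f)\cG_{\alpha'}(g)=(c_2-1)\rho\hat f_1\hat g_1+\frac2\beta\sum_{k\geq2}k(c_1^2\rho)^k\hat f_k\hat g_k,\qquad\rho=\frac{|R\cap R'|}{\sqrt{|R||R'|}}.
\end{equation}

(a) It suffices to consider a rapidly increasing sequence $L_r$. Choose increasing powers of two $N_r\asymp L_r$ which exceed the number of lines used at $L_r$. Form a new array by placing an independent copy of the entries used at $L_r$ in $(N_r,2N_r]^2$, keeping the overlaps, and filling the rest with copies of $Z_{(1,1)}$. At scale $N$, the rectangles with $2N_r\leq hN$ or $N_r\geq N$ form one group, and only $O(\log(2/h))$ others remain. So (H4) holds with $A=1$. Since $T$ is finite, (H2) and (H3) hold for every $q<4+\epsilon$. Apply Theorem \ref{main} to the functions $f_i(\sqrt{m_in_i}\,x/L)$. The limiting covariance is \eqref{homog} with $\rho=\theta_{ij}\sqrt{\mu_i\nu_i\mu_j\nu_j}$. It equals \eqref{contour} because, with $\zeta=\sqrt{\mu\nu}\,e^{i\vartheta}$,
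$$
k\hat f_k=\frac2\pi\int_0^\pi f'(\mu+\nu+2\Re\zeta)\,\Im\zeta\,\sin k\vartheta\,d\vartheta,\qquad\sum_{k\geq1}\frac{r^k}k\sin k\vartheta\sin k\vartheta'=\frac12\log\left|\frac{1-re^{i(\vartheta+\vartheta')}}{1-re^{i(\vartheta-\vartheta')}}\right|.
$$

For polynomials, truncate the entries as in Section 2.2. A real matrix of size $O(L)$ with independent centered entries and bounded fourth moments has expected norm $O(\sqrt L)$ \cite{Lat05}. If its entries are $O(K)$, the norm exceeds its mean by $\sqrt L$ with probability at most $Ce^{-cL/K^2}$ \cite{Tal95}. Applying this to each component shows that $\PP(\|B_i^*B_i/L\|>D_0)\to0$ for some fixed $D_0$. So with probability tending to one, a cutoff outside $[0,D_0]$ does not change the traces. If all moments are bounded, the exceptional probability decays faster than every power of $L$, and the cutoff changes the means by $o(1)$.

(b) Apply Theorem \ref{main} to the corners $[m]\times[n]$ with $\epsilon/2\leq m/n\leq2/\epsilon$, after increasing $A$ and lowering $q$ if necessary. For corners, \eqref{homog} makes sense for real side lengths and is unchanged when they are all multiplied by one constant. It thus defines a single Gaussian field $\cG^\infty$, and $\cG_{([\mu L]\times[\nu L],t)}(f)$ has the law of $\cG^\infty$ evaluated at $(\lfloor\mu L\rfloor/L,\lfloor\nu L\rfloor/L,t,f)$. By (G), each mode of $\cG^\infty$ is uniformly continuous for a totally bounded pseudometric. The series converges uniformly over $f\in\cB_s$, as in \eqref{Gbounds}. So $\cG^\infty$ is tight in the uniform norm and is continuous in $(\mu,\nu)$, uniformly in $(t,f)$. The claim follows. \qed

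\section{Examples}
The corners $[m]\times[n]$ with bounded aspect ratio satisfy (H4) with $A=4$: group them by rounding $\min(m,N)$ and $\min(n,N)$ to multiples of $h^2N/2$. In the same way, all products of two intervals which obey the size condition in (H4) form a family with $A=8$. On a bounded time interval, stationary Ornstein--Uhlenbeck entries with bounded, possibly different, rates satisfy (H3) with $A=2$. Entries which are resampled at the rings of Poisson clocks with bounded rates, from a law with $q$ moments, satisfy (H3) with $A=q$.

To check the covariance, let $B(t)$ be an $L\times L$ real Ornstein--Uhlenbeck matrix, let $c=\E Z_e(t)Z_e(t')$, and take $f(x)=x^2$. Then $\hat f_1=4$, $\hat f_2=1$ and $c_2=1+2c^2$, so \eqref{homog} gives
$$
32c^2+4c^4.
$$
The formula in Section 3 of \cite{KZ21} gives $32c^2+4c$. Since $\Tr W^2$ is an even polynomial of degree four in the entries, its centered version lies in the sum of the second and fourth Wiener chaoses. Its covariance is therefore a linear combination of $c^2$ and $c^4$ for every $L$, which rules out the term $4c$.

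For a field that is not of the form \eqref{contour}, take an $L\times L$ matrix with $L$ even. Keep the entries with $i+j$ even, and resample the others between times $t$ and $t'$. The nonzero singular values of $\Theta$ are $1/2$ and $1/2$. So the $k$--th modes, $k\geq2$, have correlation $2\cdot4^{-k}$, which is not $c_1^{2k}$ for any fixed $c_1$.

The last two examples prove Theorem \ref{sharp}. In both, $f$ is smooth, supported in $[-26,26]$, and equal to $x$ on $[0,25]$. Then $\cG_\alpha(f)=g_1(\alpha)$, and a multiple of $f$ lies in $\cB_s$.

\begin{proof}[Proof of Theorem \ref{sharp}(a)]
We adapt the classical argument for partial sums. By \cite{YBK88}, the $M\times M$ corner of a real array with independent, identically distributed, centered entries of variance $1/\beta$ and finite fourth moment has norm $(2+o(1))\sqrt{M/\beta}$ almost surely. Hence $\|W_\alpha\|\leq4\sqrt2\beta+o(1)<25$ for all large corners in $\cR$. For these, $\sqrt{mn}\,X_\alpha(f)$ equals $\sum_{e\in R}|Z_e|^2$ minus a deterministic number.

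Take the mixed second difference in $(m,n)$ of $\sqrt{mn}\,(X_\alpha(f)-\cG_\alpha(f))$, for $n\leq m\leq3n/2$. Almost surely,
$$
|Z_{(m,n)}|^2-b_{mn}-\gamma_{mn}=O(n^{4/q}),
$$
where the $b_{mn}$ are deterministic and the $\gamma_{mn}$ are centered Gaussian with a common variance. Now $\gamma_{mn}=O(\log n)$ almost surely, and $b_{mn}=O(n^{4/q})$ because the law of $Z_{(m,n)}$ is fixed. So $\limsup n^{-4/q}|Z_{(m,n)}|^2$ is finite, and it is constant by the zero--one law. The second Borel--Cantelli lemma gives $\sum_nn\,\PP(|Z_e|^2>Cn^{4/q})<\infty$ for some $C$. This is equivalent to $\E|Z_e|^q<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(b)]
Let $T=\mathbb N$, and let $\cR$ consist of the squares $[L]^2$ with $L$ a power of two. Let $\mathrm w_1,\mathrm w_2,\dots$ be the nonconstant Walsh functions on $[0,1]$. With independent uniform variables $y_e$ and independent symmetric signs $\varepsilon_e$, put
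$$
Z_e(k)=\varepsilon_e\sqrt{1+\tfrac12k^{-1/A}\mathrm w_k(y_e)}.
$$
The oscillation of $Z_e$ over $k>h^{-A}$ is at most $h$, so (H1)--(H4) hold for every $q$.

Let $d=L^3$. The vector $(X_{([L]^2,k)}(f))_{k<d}$ depends only on the signs and on the first $\log_2d$ binary digits of each $y_e$. It therefore takes at most $(2d)^{L^2}$ values. The variables $g_1([L]^2,k)$, $k<d$, are independent, with standard deviations at least $\frac12d^{-1/A}$. The probability that they lie within $\frac14d^{-1/A}$ of one of these values in every coordinate is at most $(2d)^{L^2}(2/5)^{d-1}$. This is summable over $L$. So under any coupling, almost surely $\max_{k<d}|X_{([L]^2,k)}(f)-\cG_{([L]^2,k)}(f)|\geq\frac14L^{-3/A}$ for large $L$.
\end{proof}

\begin{thebibliography}{CMU22}

\bibitem[BO18]{BO18} A. Belloni and R. I. Oliveira. A high dimensional central limit theorem for martingales, with applications to context tree models. Preprint, 2018.

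\bibitem[Bor10]{Bor10} A. Borodin. CLT for spectra of submatrices of Wigner random matrices II. Stochastic evolution. arXiv:1011.3544.

\bibitem[Bor14]{Bor14} A. Borodin. CLT for spectra of submatrices of Wigner random matrices. \emph{Mosc. Math. J.}, 14:29--38, 2014.

\bibitem[BP79]{BP79} I. Berkes and W. Philipp. Approximation theorems for independent and weakly dependent random vectors. \emph{Ann. Probab.}, 7:29--54, 1979.

\bibitem[BS04]{BS04} Z. D. Bai and J. W. Silverstein. CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 32:553--605, 2004.

\bibitem[Bur73]{Bur73} D. L. Burkholder. Distribution function inequalities for martingales. \emph{Ann. Probab.}, 1:19--42, 1973.

\bibitem[CMU22]{CMU22} M. D. Cattaneo, R. P. Masini and W. G. Underwood. Yurinskii's coupling for martingales. arXiv:2210.00362.

\bibitem[DD21]{DD21} N. D\"ornemann and H. Dette. Linear spectral statistics of sequential sample covariance matrices. arXiv:2107.10036.

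\bibitem[DP18]{DP18} I. Dumitriu and E. Paquette. Spectra of overlapping Wishart matrices and the Gaussian free field. \emph{Random Matrices Theory Appl.}, 7:1850003, 2018.

\bibitem[Kal02]{Kal02} O. Kallenberg. \emph{Foundations of Modern Probability}. Second edition, Springer, 2002.

\bibitem[Kar14]{Kar14} V. Kargin. Limit theorems for linear eigenvalue statistics of overlapping matrices. arXiv:1407.4743.

\bibitem[KMS26]{KMS26} K. Kumar, S. N. Maurya and K. Saha. A unified approach to fluctuations of LES of time-dependent generalized patterned random matrices. arXiv:2611.06686.

\bibitem[KMT76]{KMT76} J. Koml\'os, P. Major and G. Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. II. \emph{Z. Wahrsch. Verw. Gebiete}, 34:33--58, 1976.

\bibitem[KZ21]{KZ21} J. Kuan and Z. Zhou. Three-dimensional Gaussian fluctuations of spectra of overlapping stochastic Wishart matrices. arXiv:2112.13728.

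\bibitem[Lat05]{Lat05} R. Lata{\l}a. Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.}, 133:1273--1282, 2005.

\bibitem[LRS20]{LRS20} L. Li, M. Reed and A. Soshnikov. Central limit theorem for linear eigenvalue statistics for submatrices of Wigner random matrices. \emph{Front. Appl. Math. Stat.}, 6:17, 2020.

\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Maj76]{Maj76} P. Major. The approximation of partial sums of independent RV's. \emph{Z. Wahrsch. Verw. Gebiete}, 35:213--220, 1976.

\bibitem[Pin94]{Pin94} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem[Rap26]{Rap26} G. Raposo. Interpolation of Gaussian free fields via random matrices. arXiv:2609.20707.

\bibitem[Shc11]{Shc11} M. Shcherbina. Central limit theorem for linear eigenvalue statistics of the Wigner and sample covariance random matrices. arXiv:1101.3249.

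\bibitem[Tal95]{Tal95} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.

\bibitem[YBK88]{YBK88} Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields}, 78:509--521, 1988.

\end{thebibliography}

\end{document}
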